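\documentclass[a4paper,reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Le}{\mathcal L}
\newcommand{\Ha}{\mathcal H}
\newcommand{\cc}{\mathtt c}
\newcommand{\kk}{\mathtt k}
\newcommand{\TT}{\mathtt T}
\newcommand{\bb}{\mathbf b}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\clos}{clos}
\DeclareMathOperator{\dive}{div}

\title[Convex costs and singular first marginals]{Optimal transport maps with convex cost and singular first marginal}
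\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For a convex cost $\cc(y-x)$ on $\R^d$, the Sudakov decomposition of Bianchini and Bardelloni yields an optimal map whenever the first marginal $\mu$ is absolutely continuous. We ask whether, for $d\geq 2$, the existence of optimal maps for all convex costs and all second marginals forces absolute continuity. It does not.

Suppose that the mass of every straight tube of length $\ell$ is at most $\omega(\ell)$ times the area of its cross section, with $\int_0^1\omega(t)\,dt/t<\infty$. Then, for every l.s.c.\ convex cost with values in $[0,+\infty]$ and every second marginal at finite cost,
\begin{itemize}
\item the generic optimal plan is induced by a map;
\item if the least quadratic cost of an optimal plan is finite, it is attained by exactly one optimal plan, and this plan is induced by a map.
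\end{itemize}
The result applies to an explicit Riesz product and to measures supported on sets of dimension $d-1$, the smallest possible value. For Mandelbrot cascades with positive weights the conclusion holds exactly when the dimension exceeds $d-1$.

The proof rests on an estimate for the set of points having two distant, almost optimal destinations, with a constant independent of the cost.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $\cc:\R^d\to[0,+\infty]$ be convex and l.s.c., and for $\mu,\nu\in\mathcal P(\R^d)$ consider the problem
\begin{equation}\label{E_transport}
\min\bigg\{\int \cc(y-x)\,\pi(dxdy):\ \pi\in\Pi(\mu,\nu)\bigg\},
\end{equation}
where $\Pi(\mu,\nu)$ consists of the plans with marginals $\mu$ and $\nu$. We always assume that the minimum is finite. The Monge problem asks for a minimizer of the form $(\mathbb I,\TT)_\sharp\mu$, and then $\TT$ is an \emph{optimal map}. We call $\mu$ \emph{universal} if an optimal map exists for every such $\cc$ and $\nu$.

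Bianchini and Bardelloni \cite{BB} deduce from their Sudakov decomposition that an optimal map exists when $\mu\ll\Le^d$. They treat finite superlinear costs and outline the general case. The assumption on $\mu$ is motivated there, as usual, by the fact that the Monge problem fails for \emph{some} singular measures. This paper is about the converse question:
\begin{center}
\emph{for $d\geq2$, is every universal measure absolutely continuous?}
\end{center}
We show that the answer is negative, and that it is enough to control the mass of thin straight tubes.

For norm costs the existence theory started with \cite{Su} and was developed in \cite{EG,CFM,TW,AP,AKP,Ca,CD,BD}. For other convex costs see \cite{CDS,BB,LMX}. In all these existence theorems $\mu\ll\Le^d$. The results in metric spaces \cite{BC,CH} require instead that sets of positive measure keep positive measure when moved along geodesics, and nothing of this kind is assumed here. For smooth strictly convex costs it suffices that $\mu$ vanishes on $(d-1)$-rectifiable sets \cite{GM}, and the quadratic theory has been applied to multifractal measures in \cite{RV}. For the Euclidean norm, however, no lower bound on the dimension of $\mu$ can replace absolute continuity \cite[Section 8]{AP}. We know of no earlier example of a singular measure admitting optimal maps to all targets, even for this one cost in the plane.

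To state the result we need one definition. A \emph{tube of length $\ell$} is an open cylinder
\[
T=\big\{x+te+x':\ 0<t<\ell,\ x'\perp e,\ |x'|<\delta\big\},\qquad x\in\R^d,\quad |e|=1,\quad \delta>0.
\]
Its cross section has area $\Le^d(T)/\ell$.

\begin{definition}
Let $\omega:(0,1]\to(0,\infty)$ be nondecreasing. A Radon measure $\lambda$ on $\R^d$ satisfies the \emph{tube estimate} with modulus $\omega$ if
\begin{equation}\label{E_tube}
\lambda(T)\leq\omega(\ell)\,\frac{\Le^d(T)}{\ell}\qquad\text{for every tube $T$ of length $\ell\leq1$}.
\end{equation}
A measure $\mu$ is \emph{diffuse along lines} if $\mu\ll\lambda$ for some $\lambda$ satisfying \eqref{E_tube} with
\begin{equation}\label{E_dini}
\int_0^1\frac{\omega(t)}{t}\,dt<\infty.
\end{equation}
\end{definition}

\begin{theorem}\label{T_main}
Every $\mu\in\mathcal P(\R^d)$ which is diffuse along lines is universal. More precisely, for all $\cc$ and $\nu$ as in \eqref{E_transport}:
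\begin{enumerate}
\item\label{P_generic} the optimal plans induced by maps form a dense $G_\delta$ subset of the set of optimal plans, in the narrow topology;
\item\label{P_second} if $\int|y-x|^2d\pi$ is finite for some optimal plan, then exactly one optimal plan minimizes this integral, and it is induced by a map.
\end{enumerate}
\end{theorem}

The Lebesgue measure satisfies \eqref{E_tube} with $\omega(\ell)=\ell$. Thus we obtain in particular a new proof of the existence theorem of \cite{BB}, which includes costs with infinite values.

To illustrate the singular case, recall the definition of the \emph{Mandelbrot cascade}. Attach independent copies $W_Q$ of a random variable $W>0$ with $\E W=1$ to the dyadic cubes $Q\subset[0,1)^d$. Let $M_n(x)$ be the product of the $W_Q$ over the cubes of generations $1,\dots,n$ containing $x$. If
\[
\alpha:=\E[W\log_2W]<d,
\]
then $M_n\Le^d$ converges almost surely to a measure $M\neq0$, and the total masses converge in $L^1$ \cite{KP}. The number $d-\alpha$ is the dimension of the cascade.

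\begin{theorem}\label{T_singular}
Let $d\geq2$.
\begin{enumerate}
\item\label{P_riesz} The Riesz product
\[
\prod_{j=1}^\infty\Big(1+\cos\big(2\pi\,2^{(d+2)j}(x_1+jx_2+\dots+j^{d-1}x_d)\big)\Big)
\]
defines a singular universal probability measure on $[0,1)^d$.
\item\label{P_dim} There is a universal measure whose support has Hausdorff dimension $d-1$. A measure which charges a set of zero $\Ha^{d-1}$-measure is not universal.
\item\label{P_cascade} The normalized cascade is almost surely universal if $\alpha<1$, and almost surely not universal if $1\leq\alpha<d$.
\end{enumerate}
In both negative statements the Monge problem already fails for the cost $|y-x|$.
\end{theorem}

The exceptional event in Point \eqref{P_cascade} does not depend on $\cc$ or $\nu$, so these may be chosen after the cascade is known.

\begin{remark}
Some decay of $\omega$ is needed: in Example \ref{Ex_bounded} the estimate \eqref{E_tube} holds with a constant $\omega$ and the measure is not universal. We do not know whether \eqref{E_dini} can be weakened to $\omega(0+)=0$, and we do not claim that every universal measure is diffuse along lines.
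\end{remark}

\subsection{Description of the approach}

The decomposition of \cite{BB} is built on the points through which the space-time optimal rays can be prolonged. A singular $\mu$ may give no mass to these points. Indeed, let the cost be quadratic, let $\nu\ll\Le^d$ and let $\TT$ be an optimal map. On the set of points $x$ whose ray can be prolonged for a time $1/n$, the pairs $(x-(\TT(x)-x)/n,\TT(x))$ form a monotone set, so $\TT$ is $(n+1)$-Lipschitz there. Lipschitz maps preserve Lebesgue null sets, hence this set is $\mu$-negligible.

We therefore do not construct a decomposition. We select a plan by a secondary variational problem, as in \cite{AP,AKP,CD}. This plan is almost optimal for costs of the form $b\,\cc+|\cdot|^2/2$ with $b$ large, and no potentials for the secondary problem are needed (compare \cite{MT}, where dual attainment is studied). The derivatives of these costs blow up with $b$, so we need an estimate which does not involve them.

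\begin{theorem}\label{T_uniform}
Let $\lambda$ satisfy \eqref{E_tube} and \eqref{E_dini}, and let $\cc:\R^d\to\R$ be such that $\cc-|\cdot|^2/2$ is convex. Let $Y_1,Y_2$ be nonempty compact subsets of $B_\rho=\{|x|\leq\rho\}$ at distance at least $r\in(0,1]$, let $\psi$ be continuous on $Y_1\cup Y_2$, and set
\[
u_i(x):=\max_{y\in Y_i}\big\{\psi(y)-\cc(y-x)\big\}.
\]
Then for $0<\eta\leq r^2/100$
\[
\lambda\big(\{x\in B_\rho:\ |u_1(x)-u_2(x)|<\eta\}\big)\leq C\int_0^{\sqrt\eta}\frac{\omega(t)}t\,dt,
\]
where $C$ depends only on $d$, $\rho$ and $r$.
\end{theorem}

The tube estimate controls $\int f\,d\lambda$ by $\|f\|_{L^1}$ and the $L^1$ norm of a \emph{single} directional derivative of $f$. We thus look for functions, each with its own direction, whose sum is at least $1$ on the set in question and whose directional variations have a bounded sum.

We add a variable $\zeta$ for the value of the potential. To $(x,\zeta)$ we attach the volume $Z_i$ of the region of $\R^{d+1}$ which can be reached at half time on the way to $Y_i$. These regions are unions of Macbeath regions of an epigraph (see \cite{ELR}), and $Z_i$ is analogous to the volume functions of Geroch \cite{Ge}. The proof then has two ingredients.
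\begin{enumerate}
\item A divergence identity gives a covering with bounded total variation of each region where $\log(Z_1/Z_2)$ is close to a given number $\tau$.
\item An isoperimetric inequality shows that the volume of this region decays exponentially in $|\tau|$.
\end{enumerate}
Condition \eqref{E_dini} is what allows us to sum over $\tau$.

\subsection{Structure of the paper}

Section \ref{S_notation} fixes the notation and gives the functional form of \eqref{E_tube}. The two ingredients above are proved in Sections \ref{S_weights} and \ref{S_volumes}, and are combined in Section \ref{S_uniform} into Theorem \ref{T_uniform}. Section \ref{S_main} contains the proof of Theorem \ref{T_main} and Section \ref{S_singular} that of Theorem \ref{T_singular}. In Appendix \ref{A_random} we adapt an estimate of \cite{PR,SS} on random measures.

\section{General notations and definitions}\label{S_notation}

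We write $\Le^n$ and $\Ha^n$ for the Lebesgue and Hausdorff measures, $\chi_A$ for the characteristic function of $A$, and $t^+=\max\{t,0\}$. The letter $C$ denotes constants which may change from line to line.

We use Gagliardo's inequality $\|f\|_{L^{n/(n-1)}}^n\leq\prod_j|D_jf|(\R^n)$ for compactly supported $f\in BV(\R^n)$. After a linear change of variables it gives
\begin{equation}\label{E_gagliardo}
\Le^{d+1}(U)^d\,\big|\det(E_1,\dots,E_{d+1})\big|\leq\prod_{j=1}^{d+1}|E_j\cdot D\chi_U|(\R^{d+1})
\end{equation}
for every bounded set $U\subset\R^{d+1}$ of finite perimeter and all vectors $E_j\in\R^{d+1}$.

\begin{lemma}\label{L_tube}
The following holds.
\begin{enumerate}
\item\label{P_functional} If $\lambda$ satisfies \eqref{E_tube}, $f\geq0$ is Lipschitz with compact support, $|e|=1$ and $0<\ell\leq1$, then
\[
\int f\,d\lambda\leq\omega(\ell)\bigg(\frac1\ell\int f\,dx+\int|e\cdot\nabla f|\,dx\bigg).
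\]
\item\label{P_limit} Let $f_n\geq0$ be Borel functions with $f_n\Le^d\rightharpoonup\lambda$. If for each $\ell\leq1$ and all large $n$ one has $\int_\sigma f_n\,d\Ha^1\leq\omega(\ell)$ for every segment $\sigma$ of length $\ell$, then $\lambda$ satisfies \eqref{E_tube}.
\item\label{P_sum} If $\mu\ll\sum_j\lambda_j$, where each $\lambda_j$ satisfies \eqref{E_tube}, \eqref{E_dini} with its own modulus $\omega_j$, then $\mu$ is diffuse along lines.
\end{enumerate}
\end{lemma}

\begin{proof}
The estimate \eqref{E_tube} is preserved by mollification, so in Point \eqref{P_functional} we may assume that $\lambda$ has a continuous density. Letting $\delta\searrow0$, the integral of this density on any segment of length $\ell$ is at most $\omega(\ell)$. Cut each line parallel to $e$ into segments $\sigma$ of length $\ell$, and use $\max_\sigma f\leq\ell^{-1}\int_\sigma f+\int_\sigma|e\cdot\nabla f|$.

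Point \eqref{P_limit} follows from Fubini's theorem, since tubes are open. For Point \eqref{P_sum} take $\lambda=\sum\eps_j\lambda_j$ and $\omega=\sum\eps_j\omega_j$ with sufficiently small $\eps_j>0$.
\end{proof}

\section{Construction of the covering functions}\label{S_weights}

In this section we fix $\rho>0$, $\eta\in(0,1]$, a function $\kk\in C^1(\R^d)$ such that $\kk-|\cdot|^2$ is convex, and a finite measure $m\neq0$ with compact support in $B_{\rho+2}\times\R$. \emph{The constants depend only on $d$ and $\rho$.}

For $X=(x,\zeta)$ and $A=(z,h)$ in $\R^d\times\R$ define
\begin{align*}
w(A)&:=\big(h-\zeta-\kk(z-x)\big)^+,& Z&:=\int w(A)\,m(dA),\\
u(x)&:=\max_{A\in\supp m}\big\{h-\kk(z-x)\big\},& s&:=u(x)-\zeta.
\end{align*}
Here and below the dependence on $X$ is not displayed, and gradients of $w$, $Z$, $s$ are taken with respect to $X$. These functions are locally Lipschitz, and $Z>0$ exactly when $s>0$. For $A'=(z',h')$ set also
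\[
N(A):=\big(\nabla\kk(z-x),-1\big),\qquad L(A',A):=h'-\zeta-\kk(z-x)-\nabla\kk(z-x)\cdot(z'-z).
\]
Thus $L(A',A)$ is the height of $A'$ above the plane tangent to $X+\epi\kk$ over the point $z$. We have
\begin{equation}\label{E_three}
(A'-A'')\cdot N(A)=L(A'',A)-L(A',A),
\end{equation}
and by convexity
\begin{equation}\label{E_positive}
A'\in X+\epi\kk\quad\Longrightarrow\quad L(A',A)\geq|z-z'|^2,\quad L(A',A')=w(A').
\end{equation}

By Fubini's theorem, for a.e.\ $X$ the boundary of $X+\epi\kk$ is $m$-negligible. At such points $\nabla w(A)=\chi_{\{w(A)>0\}}N(A)$ for $m$-a.e.\ $A$, and we may differentiate under the integral sign. If $u$ is differentiable at $x$, every maximizer in the definition of $u(x)$ satisfies $\nabla\kk(z-x)=\nabla u(x)$. Since $\nabla\kk$ is injective, there is a unique maximizer $A_*=A_*(x)$, and $\nabla s=N(A_*)$.

Almost everywhere on $\{s>0\}$ we can therefore define the nonnegative functions
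\begin{align*}
R&:=\frac1{Z^2}\iint w(A')\,\chi_{\{w(A)>0\}}\,L(A',A)\,m(dA)\,m(dA'),\\
\Lambda&:=\frac1Z\int w(A')\,L(A',A_*)\,m(dA').
\end{align*}
We estimate them on the strip
\[
\Sigma:=\big\{X:\ |x|\leq\rho+1,\ \eta/2\leq s\leq3\eta\big\}.
\]

\begin{lemma}\label{L_divergence}
We have $\displaystyle\int_\Sigma\Big(1+R+\frac\Lambda\eta\Big)\,dX\leq C\eta$.
\end{lemma}

\begin{proof}
The barycenter $\bb:=Z^{-1}\int A\,w(A)\,m(dA)$ is a locally Lipschitz vector field on $\{s>0\}$. By \eqref{E_three} and \eqref{E_positive},
\begin{gather*}
\dive\bb=\frac1{Z^2}\iint w(A')\,\chi_{\{w(A)>0\}}\,(A-A')\cdot N(A)\,m(dA)\,m(dA')=R-1,\\
(\bb-A_*)\cdot\nabla s=s-\Lambda.
\end{gather*}
Let $\varphi(X):=\min\{1,(\rho+2-|x|)^+\}$. For small $\eps>0$ let $\gamma_\eps(t)$ be the continuous function which vanishes outside $[\eps,4\eta]$, is affine on $[\eps,2\eps]$ and equals $4\eta-t$ on $[2\eps,4\eta]$. We integrate $\dive\bb$ against $\varphi\,\gamma_\eps(s)$. The quantity $\varphi\,A_*\cdot\nabla s$ depends only on $x$, and $\int\gamma_\eps'=0$, so we may replace $\bb\cdot\nabla s$ with $(\bb-A_*)\cdot\nabla s$. This gives
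\[
\int\varphi\,\gamma_\eps(s)(R-1)\,dX=-\int\gamma_\eps(s)\,\bb\cdot\nabla\varphi\,dX-\int\varphi\,\gamma_\eps'(s)\,(s-\Lambda)\,dX.
\]
For a.e.\ $x$ the sets $\{A\in\supp m:w(A)>0\}$ shrink to $A_*$ as $s\searrow0$. Hence $s-\Lambda=(\bb-A_*)\cdot\nabla s$ tends to $0$, and it is bounded on $\supp\varphi$. As $0\leq\gamma_\eps'\leq4\eta/\eps$ on $(\eps,2\eps)$, the contribution of $\{\eps<s<2\eps\}$ to the last integral vanishes as $\eps\searrow0$. By Fatou's lemma,
\[
\int_{\{0<s<4\eta\}}\varphi\,\big[(4\eta-s)R+\Lambda\big]\,dX\leq\int_{\{0<s<4\eta\}}\big[4\eta\,\varphi-(4\eta-s)\,\bb\cdot\nabla\varphi\big]\,dX.
\]
Since $\varphi$ does not depend on $\zeta$, we have $|\bb\cdot\nabla\varphi|\leq\rho+2$, and the right hand side is at most $C\eta^2$. On $\Sigma$ we have $\varphi=1$ and $4\eta-s\geq\eta$, and finally $\Le^{d+1}(\Sigma)\leq C\eta$.
\end{proof}

Fix a function $\gamma:\R\to[0,1]$ with Lipschitz constant $2/\eta$, equal to $1$ on $[\eta,2\eta]$ and to $0$ outside $[\eta/2,3\eta]$. The function $g(X):=\min\{1,(\rho+1-|x|)^+\}\,\gamma(s)$ is supported in $\Sigma$. To each pair $A,A'\in\supp m$ we associate the compactly supported Lipschitz function
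\begin{equation}\label{E_f}
f_{A,A'}(x):=\frac1\eta\int_\R g\,\frac{w(A)\,w(A')}{Z^2}\,d\zeta,
\end{equation}
together with the direction $z-z'$.

\begin{proposition}\label{P_variation}
We have
\[
\iint\bigg[\int_{\R^d}\big|(z-z')\cdot\nabla f_{A,A'}\big|\,dx\bigg]m(dA)\,m(dA')\leq C.
\]
\end{proposition}

\begin{proof}
Let $F$ be the integrand in \eqref{E_f} and $E:=A-A'$. Since $\int\partial_\zeta F\,d\zeta=0$, we have $(z-z')\cdot\nabla f_{A,A'}=\eta^{-1}\int E\cdot\nabla F\,d\zeta$. By \eqref{E_three} and \eqref{E_positive}, each derivative along $E$ below is a difference of two nonnegative heights. If $w(A')>0$, then
\[
|E\cdot\nabla w(A)|\leq\chi_{\{w(A)>0\}}L(A',A)+w(A),
\]
and the same holds with $A$ and $A'$ exchanged. If $w(A)w(A')>0$, then
\begin{align*}
|E\cdot\nabla Z|&\leq\int\chi_{\{w(A'')>0\}}\big[L(A,A'')+L(A',A'')\big]\,m(dA''),\\
|E\cdot\nabla g|&\leq\frac2\eta\big[L(A,A_*)+L(A',A_*)\big]+2(\rho+2).
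\end{align*}
By the Leibniz rule, for a.e.\ $X\in\Sigma$,
\[
\iint|E\cdot\nabla F|\,m(dA)\,m(dA')\leq2(R+1)+4R+\frac{4\Lambda}\eta+2(\rho+2).
\]
It remains to integrate over $\Sigma$ and apply Lemma \ref{L_divergence}.
\end{proof}

\section{Comparison of the volumes}\label{S_volumes}

We keep $\kk$ and $L$ as above. Since $L(A',A)$ does not depend on $h$, we also denote it by $L(A',z)$. Let $Y_1,Y_2\subset\R^d$ be finite and nonempty, let $\psi:Y_1\cup Y_2\to\R$, and for a fixed $X=(x,\zeta)$ define
\begin{gather*}
\Psi_i(z):=\max_{y\in Y_i}\big\{\psi(y)-\kk(y-z)\big\},\qquad w_i(z):=\big(\Psi_i(z)-\zeta-\kk(z-x)\big)^+,\\
U_i:=\big\{(z,h):\ \zeta+\kk(z-x)<h<\Psi_i(z)\big\},\qquad Z_i:=\Le^{d+1}(U_i)=\int w_i\,dz.
\end{gather*}
The sets $U_i$ are bounded and open. Assume $Z_1,Z_2>0$, and set
\[
\beta_j(A'):=\int_{\{w_j>0\}}L(A',z)\,dz,\qquad R_{ij}:=\frac1{Z_iZ_j}\int w_i(z')\,\beta_j\big(z',\Psi_i(z')\big)\,dz'.
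\]
The function $\beta_1$ involves only the lower boundary of $U_1$. The next lemma shows that it controls the upper boundary too.

\begin{lemma}\label{L_perimeter}
For all $A',A''\in X+\epi\kk$,
\[
\big|(A'-A'')\cdot D\chi_{U_1}\big|(\R^{d+1})\leq2\beta_1(A')+2\beta_1(A'')+2d\,Z_1.
\]
\end{lemma}

\begin{proof}
By a translation we may assume $X=0$. At the points $z$ where $\Psi_1$ is differentiable the maximizer $y(z)\in Y_1$ is unique. Write
\[
v:=y(z)-z,\qquad p:=\nabla\kk(z),\qquad q:=\nabla\kk(v)=\nabla\Psi_1(z),
\]
so that $\nabla w_1=\chi_{\{w_1>0\}}(q-p)$ a.e.

We first check that $\dive y\geq0$ in the sense of distributions. Let $\theta^n_a(z)$, $a\in Y_1$, be the probability vector proportional to $\exp(n\psi(a)-n\kk(a-z))$. Then $\sum_a\theta^n_a\,a\to y$ boundedly a.e.\ as $n\to\infty$, and
\[
\dive\sum_a\theta^n_a\,a=\frac n2\sum_{a,a'}\theta^n_a\theta^n_{a'}\,(a-a')\cdot\big(\nabla\kk(a-z)-\nabla\kk(a'-z)\big)\geq0.
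\]

Next, $\kk(z)-\kk(v)\leq p\cdot(z-v)$ implies $L(A',v)-L(A',z)\leq(q-p)\cdot(v-z')$. Therefore
\begin{equation}\label{E_upper}
\int_{\{w_1>0\}}L(A',v)\,dz\leq\beta_1(A')+\int\nabla w_1\cdot\big(y(z)-z-z'\big)\,dz\leq\beta_1(A')+d\,Z_1,
\end{equation}
and likewise for $A''$.

The set $U_1$ lies between the graphs of the locally Lipschitz functions $\kk$ and $\kk+w_1$. Hence for $E=A'-A''$ and $\phi\in C^1_c(\R^{d+1})$
\[
\int_{U_1}E\cdot\nabla\phi=\int_{\{w_1>0\}}\Big[\phi(z,\Psi_1(z))\,E\cdot(-q,1)-\phi(z,\kk(z))\,E\cdot(-p,1)\Big]\,dz.
\]
By \eqref{E_three} and \eqref{E_positive},
\[
|E\cdot(-q,1)|\leq L(A',v)+L(A'',v),\qquad|E\cdot(-p,1)|\leq L(A',z)+L(A'',z).
\]
The conclusion follows from \eqref{E_upper}.
\end{proof}

\begin{proposition}\label{P_comparison}
We have $Z_2\leq2^{d+2}(8R_{21}+2d)^{d+1}Z_1$, and the same inequality with the indices exchanged.
\end{proposition}

\begin{proof}
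The affine function $\beta_1$ is positive on $U_2$ and increasing in $h'$, so its mean value on $U_2$ is at most $R_{21}Z_1$. By Markov's inequality the compact set
\[
U':=\big\{A'\in\clos U_2:\ \beta_1(A')\leq2R_{21}Z_1\big\}
\]
has volume at least $Z_2/2$. Choose $A_0,\dots,A_{d+1}\in U'$ maximizing $J:=|\det(E_1,\dots,E_{d+1})|$, where $E_j:=A_j-A_0$. By Cramer's rule $U'\subset A_0+\sum_j[-1,1]E_j$, hence $Z_2\leq2^{d+2}J$. On the other hand \eqref{E_gagliardo} and Lemma \ref{L_perimeter} give $Z_1^dJ\leq\big((8R_{21}+2d)Z_1\big)^{d+1}$.
\end{proof}

\section{Proof of Theorem \ref{T_uniform}}\label{S_uniform}

Here the constants depend only on $d$, $\rho$ and $r$. Let $\Delta$ be the set to be estimated. Mollify $\cc$ and replace $Y_i$ with increasingly dense finite subsets: the functions $u_i$ converge pointwise, and $\Delta$ is defined by a strict inequality. By Fatou's lemma we may thus assume that $\cc\in C^1$ and that $Y_1,Y_2$ are finite.

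\smallskip
\emph{Step 1: choice of $\kk$ and $m$.} Take $\kk(v):=\cc(2v)/2$. Then $\kk-|\cdot|^2$ is convex and
\begin{equation}\label{E_midpoint}
\kk(z-x)+\kk(y-z)\geq\cc(y-x)+2\Big|z-\frac{x+y}2\Big|^2,
\end{equation}
with equality for $z=(x+y)/2$. Let $m_i$ be the image of $\Le^d\llcorner_{B_{\rho+2}}$ under $z\mapsto(z,\Psi_i(z))$. For each $\tau\in\R$ we apply Section \ref{S_weights} to
\[
m=m_1+e^\tau m_2,
\]
and write $R^\tau$, $f^\tau_{A,A'}$ for the resulting functions. The support of $m$ is independent of $\tau$, hence so are $u$, $s$, $\Sigma$ and $g$. By \eqref{E_midpoint}, $u=\max\{u_1,u_2\}$ on $B_{\rho+1}$.

Let $X\in\Sigma$ and $w_i(z)>0$. For some $y\in Y_i$,
\[
\psi(y)-\kk(y-z)-\kk(z-x)>\zeta\geq u(x)-3\eta\geq\psi(y)-\cc(y-x)-3\eta,
\]
so $|z-(x+y)/2|<\sqrt{3\eta/2}<r/8$. In particular $z\in B_{\rho+2}$, and therefore $Z=Z_1+e^\tau Z_2$ on $\Sigma$. Moreover
\begin{equation}\label{E_separated}
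X\in\Sigma,\quad w_1(z)\,w_2(z')>0\quad\Longrightarrow\quad|z-z'|\geq r/4.
\end{equation}

\smallskip
\emph{Step 2: the covering.} On $\Sigma$ set $a_\tau:=e^\tau Z_1Z_2/(Z_1+e^\tau Z_2)^2$, and define
\[
H_\tau(x):=e^\tau\iint f^\tau_{A,A'}(x)\,m_1(dA)\,m_2(dA')=\frac1\eta\int g\,a_\tau\,d\zeta.
\]
Where $Z_1Z_2>0$, with $G:=\log(Z_1/Z_2)$, we have
\[
a_\tau=\frac{e^{\tau-G}}{(1+e^{\tau-G})^2}\leq e^{-|\tau-G|},\qquad\int_\R a_\tau\,d\tau=1.
\]
If $x\in\Delta$ and $\eta\leq s\leq2\eta$, then $g=1$ and $\zeta<\min\{u_1(x),u_2(x)\}$, so that $Z_1Z_2>0$. Hence
\begin{equation}\label{E_cover}
\int_\R H_\tau(x)\,d\tau\geq1\qquad\text{for every }x\in\Delta.
\end{equation}

\smallskip
\emph{Step 3: the integral of $H_\tau$.} Let $\ell_\tau:=\min\{\eta,e^{-|\tau|/(2d+2)}\}$. We claim that
\begin{equation}\label{E_pointwise}
a_\tau\leq C\ell_\tau(1+R^\tau)\qquad\text{a.e.\ on }\Sigma.
\end{equation}
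We may assume $Z_1Z_2>0$. Put $\bar R:=R_{12}+R_{21}$. Keeping only the mixed terms in the definition of $R^\tau$, we find
\[
a_\tau\bar R\leq R^\tau.
\]
Since $w_1\leq s\leq3\eta$, we have $\Le^d(\{w_1>0\})\geq Z_1/(3\eta)$. By \eqref{E_positive} and \eqref{E_separated} it follows that $\bar R\geq r^2/(48\eta)\geq1$, and thus $a_\tau\leq C\eta R^\tau$.

Proposition \ref{P_comparison} now gives $e^{|G|}\leq C\bar R^{d+1}$. If $|G|\geq|\tau|/2$, this yields $a_\tau\leq Ce^{-|\tau|/(2d+2)}R^\tau$. If $|G|<|\tau|/2$, then $a_\tau\leq e^{-|\tau|/2}$. This proves \eqref{E_pointwise}, and by Lemma \ref{L_divergence}
\begin{equation}\label{E_volume}
\int H_\tau\,dx\leq C\ell_\tau.
\end{equation}

\smallskip
\emph{Step 4: conclusion.} By \eqref{E_separated}, only pairs with $|z-z'|\geq r/4$ contribute to $H_\tau$. Apply Lemma \ref{L_tube}\eqref{P_functional} to each $f^\tau_{A,A'}$, with the direction $(z-z')/|z-z'|$ and the length $\ell_\tau$. Then integrate with respect to $e^\tau m_1\otimes m_2\leq m\otimes m$. By \eqref{E_volume} and Proposition \ref{P_variation},
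\[
\int H_\tau\,d\lambda\leq C\omega(\ell_\tau).
\]
Finally, \eqref{E_cover} gives
\[
\lambda(\Delta)\leq C\int_\R\omega(\ell_\tau)\,d\tau\leq C\bigg(\int_0^\eta\frac{\omega(t)}t\,dt+\omega(\eta)\log\frac1\eta\bigg),
\]
and $\omega(\eta)\log(1/\eta)\leq2\int_\eta^{\sqrt\eta}\omega(t)\,dt/t$ because $\omega$ is nondecreasing. \qed

\section{Proof of Theorem \ref{T_main}}\label{S_main}

Let $\mu\ll\lambda$, where $\lambda$ satisfies \eqref{E_tube} and \eqref{E_dini}, and write $\mathtt q(v):=|v|^2/2$. Inside integrals, costs are evaluated at $y-x$. The set $\mathcal O$ of optimal plans is convex, compact and metrizable, so $\int\mathtt q\,d\pi$ attains its minimum on $\mathcal O$. When the minimum is finite, we call the minimizers \emph{selected plans}.

\smallskip
\emph{Step 1: a selected plan $\pi$ supported in $B_\rho\times B_\rho$ is induced by a map.} Fix $\eps>0$. For $b>0$ let $\pi_b$ minimize $\int(b\,\cc+\mathtt q)$ on $\Pi(\mu,\nu)$. Comparison with $\pi$ shows that all limit points of $\pi_b$ as $b\to\infty$ belong to $\mathcal O$. Hence $\liminf_b\int\mathtt q\,d\pi_b\geq\int\mathtt q\,d\pi$, and for some $b$
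\[
\int(b\,\cc+\mathtt q)\,d\pi<\min_{\Pi(\mu,\nu)}\int(b\,\cc+\mathtt q)+\eps.
\]
The finite convex functions $\cc_n(v):=\inf_{v'}\{\cc(v')+n|v-v'|\}$ increase to $\cc$. By compactness the minimal costs for $b\,\cc_n+\mathtt q$ increase to the one for $b\,\cc+\mathtt q$. So the last inequality also holds for $\cc':=b\,\cc_n+\mathtt q$ if $n$ is large. By Kantorovich duality \cite[Theorem 1.3]{Vi} there is $\psi\in C(B_\rho)$ such that
\begin{equation}\label{E_slack}
\int\big[u(x)+\cc'(y-x)-\psi(y)\big]\,d\pi<\eps,\qquad u(x):=\max_{y\in B_\rho}\big\{\psi(y)-\cc'(y-x)\big\}.
\end{equation}
The integrand is nonnegative.

Write $\pi=\int\delta_x\otimes\pi_x\,\mu(dx)$. Let $Y_1,Y_2\subset B_\rho$ be disjoint nonempty compact sets, and define $u_1,u_2$ as in Theorem \ref{T_uniform} from $\cc'$ and $\psi$. If $|u_1(x)-u_2(x)|\geq\eta$, the integrand in \eqref{E_slack} is at least $\eta$ for all $y$ in one of the two sets. Therefore
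\[
\int\min\{\pi_x(Y_1),\pi_x(Y_2)\}\,\mu(dx)\leq\mu\big(B_\rho\cap\{|u_1-u_2|<\eta\}\big)+\frac\eps\eta.
\]
Take $\eps=\eta^2$ and let $\eta\searrow0$. Although $\cc'$ and $\psi$ vary with $\eta$, Theorem \ref{T_uniform} shows that the $\lambda$-measure of the set on the right tends to $0$. Hence so does its $\mu$-measure, and the left hand side vanishes. Using countably many pairs $Y_1,Y_2$, we conclude that $\pi_x$ is a Dirac mass for $\mu$-a.e.\ $x$.

\smallskip
\emph{Step 2: proof of Point \eqref{P_second}.} Let $\pi$ be any selected plan. Its normalized restriction to $B_n\times B_n$ is a selected plan for its own marginals, and the first of these is absolutely continuous with respect to $\lambda$. By Step 1 all these restrictions are induced by maps, hence so is $\pi$. The average of two selected plans is selected, thus induced by a map, and this forces the two plans to coincide.

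\smallskip
\emph{Step 3: proof of Point \eqref{P_generic}.} Define on $\mathcal O$ the u.s.c.\ function
\[
D(\pi):=\inf\bigg\{\int\min\{1,|y-\mathtt S(x)|\}\,d\pi:\ \mathtt S\in C(\R^d,\R^d)\bigg\}.
\]
By Lusin's theorem the infimum does not change if Borel maps $\mathtt S$ are allowed. Passing to a $\pi$-a.e.\ convergent minimizing sequence, we see that $D(\pi)=0$ exactly when $\pi$ is induced by a map. By Baire's theorem it is enough to show that each open set $\{D<\eps\}$ is dense.

Given $\pi\in\mathcal O$, divide $K_n:=[-n,n)^d$ into disjoint cubes $Q$ of side $1/n$. By Step 1 each nonzero $\pi\llcorner_{Q\times K_n}$ can be replaced by an optimal plan with the same marginals which is induced by a map. The resulting $\pi_n$ belongs to $\mathcal O$, and $D(\pi_n)\leq1-\pi(K_n\times K_n)\to0$. For every bounded $1$-Lipschitz $\phi$ we have $|\int\phi\,d\pi_n-\int\phi\,d\pi|\leq2\sqrt d/n$, so $\pi_n\to\pi$. \qed

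\section{Proof of Theorem \ref{T_singular}}\label{S_singular}

\subsection{Measures without optimal maps}

The obstruction below is the same as in the examples of \cite{AP}: an atom on a transport ray cannot be spread by a map.

\begin{lemma}\label{L_obstruction}
Let $d\geq2$ and assume that $\mu\in\mathcal P(\R^d)$ charges either
\begin{enumerate}
\item\label{P_graph} a Borel set meeting each line parallel to some unit vector $e$ at most once, or
\item\label{P_null} a set of zero $\Ha^{d-1}$-measure.
\end{enumerate}
Then for some $\nu$ the cost $|y-x|$ has finite minimum and no optimal map.
\end{lemma}

\begin{proof}
In case \eqref{P_graph} let $\nu$ be the law of $x+te$, where $x$ has law $\mu$ and $t$ is independent and uniform on $[0,1]$. This coupling has cost $1/2$. Every plan of finite cost satisfies $\int(y-x)\cdot e\,d\pi=1/2$, as one sees by truncating the function $x\cdot e$. Hence an optimal map $\TT$ would move $\mu$-a.e.\ point parallel to $e$. Choose a compact subset $K$ of the given set, with $\mu(K)>0$, on which $\TT$ is continuous and has this property. Then $\TT(K)$ meets each line parallel to $e$ at most once. Thus $0=\nu(\TT(K))\geq\mu(K)$, a contradiction.

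In case \eqref{P_null} let $K$ be compact with $\mu(K)>0=\Ha^{d-1}(K)$. For each $x$, the radial projection of $K\setminus\{x\}$ from $x$ is negligible in the unit sphere. By Fubini's theorem there is $e$ such that $(x+\R e)\cap K=\{x\}$ for $\mu$-a.e.\ $x\in K$, and we are in case \eqref{P_graph}.
\end{proof}

\begin{example}\label{Ex_bounded}
Let $r_j(t)=\pm1$ according to the $j$-th binary digit of $t$, and on $[0,1)^2$ define
\[
f_n(x):=\prod_{j=1}^n\big(1+r_{4^j}(x_1)\,r_j(x_2)\big).
\]
Then $f_n\Le^2$ converges to a probability $\mu$ carried by a graph over the $x_1$-axis: the $j$-th digit of $x_2$ is the $4^j$-th digit of $x_1$. By Lemma \ref{L_obstruction}, $\mu$ is not universal. We show that it satisfies \eqref{E_tube} with $\omega\equiv9$.

Let $I_n$ be the integral of $f_n$ on a line with direction $e$, and let $l\leq\infty$ be the number of indices $j\geq1$ with $2^{-4^j}\geq|e_1|$. If $1\leq n\leq l$, the line meets at most three dyadic columns of width $2^{-4^n}$. In each of them $f_n$ equals $2^n$ on one rectangle of height $2^{-n}$ and vanishes elsewhere. So $I_n\leq4$ for $n\leq l$, and $I_{l+1}\leq8$. If $n\geq l+1$, the function $f_nr_{n+1}(x_2)$ is bounded by $2^n$ and is constant on each of at most $2\cdot2^{4^n}$ intervals of the line. On any interval the integral of $r_{4^{n+1}}(x_1)$ is at most $2^{-4^{n+1}}/|e_1|\leq2^{-3\cdot4^n}$ in modulus. Hence $|I_{n+1}-I_n|\leq2^{n+1-2\cdot4^n}$, and $I_n\leq9$ for all $n$. Now use Lemma \ref{L_tube}\eqref{P_limit}.
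\end{example}

\subsection{The Riesz product}

Let $\xi_j:=2^{(d+2)j}(1,j,\dots,j^{d-1})$ and $f_n(x):=\prod_{j\leq n}(1+\cos2\pi\xi_j\cdot x)$. The first components of the $\xi_j$ are lacunary, so $f_n\Le^d$ converges to a periodic measure $\lambda$ with unit mass on $[0,1)^d$. It is singular by a classical argument (see \cite{Zy}). Indeed, on the torus the functions $e^{2\pi i\xi_j\cdot x}-1/2$ are orthogonal in $L^2(\lambda)$. Thus $n^{-1}\sum_{j\leq n}e^{2\pi i\xi_j\cdot x}$ tends to $1/2$ in $L^2(\lambda)$, while it tends to $0$ in $L^2(\Le^d)$.

We prove \eqref{E_tube} with $\omega(\ell)=C\ell^{2/3}$. Fix a unit vector $e$ and let $P(t):=\sum_ie_it^{i-1}$. Call $j\geq1$ \emph{good} if its distance from each complex root of $P$ is at least $1$. Fewer than $2d$ indices are not good. Factoring $P$, we get for good $j$ and all integers $j'$
\[
|P(j')|\leq(1+|j-j'|)^{d-1}|P(j)|\leq2^{(d-1)|j-j'|}|P(j)|.
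\]
Moreover $\max_{-d<j'\leq0}|P(j')|$ is bounded below independently of $e$. Hence there is $\kappa=\kappa(d)\in(0,1]$ such that for good $j$
\[
|\xi_j\cdot e|\geq\kappa8^j,\qquad|\xi_{j'}\cdot e|\leq8^{j'-j}|\xi_j\cdot e|\quad\text{for }1\leq j'<j.
\]

Given $\ell\leq1$, let $l$ be the least integer with $\kappa8^l\geq2/\ell$. Then $f_n(x+te)\leq2^{l+2d}F(t)$, where $F\geq0$ is the product of the factors with good index $j>l$. The trigonometric polynomial $F$ has constant term $1$, and all its other frequencies have modulus at least $\frac67\kappa8^l\geq1/\ell$. The kernel $\big(\frac\ell{2t}\sin\frac{\pi t}\ell\big)^2$ is at least $1$ for $|t|\leq\ell/2$, has integral $\pi^2\ell/4$, and its Fourier transform vanishes at those frequencies. So $\int_{-\ell/2}^{\ell/2}F\,dt\leq\pi^2\ell/4$, and
\[
\int_{-\ell/2}^{\ell/2}f_n(x+te)\,dt\leq C2^l\ell\leq C\ell^{2/3}.
\]
Lemma \ref{L_tube}\eqref{P_limit} and Theorem \ref{T_main} give Point \eqref{P_riesz} of Theorem \ref{T_singular}.

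\subsection{Random measures}

Let $W_Q\geq0$ be independent random variables of mean $1$, not necessarily with the same law, indexed by the half-open dyadic cubes in $[0,1)^d$. Define $M_n$ as in the introduction, and let $M$ be the almost sure weak limit of the martingale $M_n\Le^d$. For an integer $K\geq1$ set
\begin{equation}\label{E_truncated}
f^K_n:=M_n\,\chi_{\{M_j\leq K2^jj^{-7}\text{ for }j=1,\dots,n\}}.
\end{equation}
By Lemma \ref{L_random}, almost surely every weak limit point of $f^K_n\Le^d$ satisfies \eqref{E_tube} and \eqref{E_dini}.

\smallskip
\emph{Proof of Point \eqref{P_dim}.} The negative statement is contained in Lemma \ref{L_obstruction}. For the positive one, consider the nondecreasing sequence $P_j:=\max\{1,2^j(j+1)^{-7}\}$, $j\geq0$. For $Q$ of generation $j$ let $W_Q=P_j/P_{j-1}$ with probability $P_{j-1}/P_j$, and $W_Q=0$ otherwise. Then $M_j\in\{0,P_j\}$, so $f^K_n=M_n$ for a suitable $K$, and $M$ is diffuse along lines. By independence and orthogonality of the martingale increments,
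\[
\E\bigg(\int M_n\,dx\bigg)^2\leq1+\sum_j2^{-jd}P_j<\infty,
\]
so $M\neq0$ with positive probability. The expected number of cubes of generation $j$ on which $M_j>0$ is at most $2^{j(d-1)}(j+1)^7$. Hence $\supp M$ has dimension at most $d-1$ almost surely. When $M\neq0$ its normalization is universal, and then the dimension equals $d-1$ by Lemma \ref{L_obstruction}.

\smallskip
\emph{Proof of Point \eqref{P_cascade}.} Let $S_j$ be the random walk whose steps have the size biased law of $\log_2W$, given by $\phi\mapsto\E[W\phi(\log_2W)]$. The steps are integrable and have mean $\alpha$. For each $x$ and each Borel function $\phi\geq0$,
\begin{equation}\label{E_biased}
\E\big[M_n(x)\,\phi\big(M_1(x),\dots,M_n(x)\big)\big]=\E\,\phi\big(2^{S_1},\dots,2^{S_n}\big).
\end{equation}

Assume $\alpha<1$. By \eqref{E_biased} and Fatou's lemma,
\[
\E\bigg[\liminf_n\int(M_n-f^K_n)\,dx\bigg]\leq\mathbb P\big(2^{S_j}>K2^jj^{-7}\text{ for some }j\big),
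\]
and the right hand side tends to $0$ as $K\to\infty$ by the law of large numbers. Let $M^K\leq M$ be a limit point of $f^K_n\Le^d$ along a subsequence realizing the lower limit. Then $\inf_K(M-M^K)(\R^d)=0$ almost surely, so $M\ll\sum_KM^K$. By Lemma \ref{L_tube}\eqref{P_sum} $M$ is diffuse along lines, and Theorem \ref{T_main} applies.

Assume $1\leq\alpha<d$. Then $W$ is not constant, so $S_j-j$ is a nondegenerate walk with nonnegative mean and $\sup_j(S_j-j)=+\infty$ almost surely. Let $\mathcal F_K$ be the family of maximal dyadic cubes $Q$ on which $M_j>K2^j$, where $j=j(Q)$ is the generation of $Q$. The $L^1$ convergence of the masses implies that $M_j\Le^d$ is the conditional expectation of $M$ given the first $j$ generations. Together with \eqref{E_biased} this gives
\[
\E\sum_{Q\in\mathcal F_K}M(Q)=\E\sum_{Q\in\mathcal F_K}\int_QM_{j(Q)}\,dx=1=\E\,M(\R^d).
\]
Thus $\mathcal F_K$ covers $M$-almost all points, and $\E\sum_{Q\in\mathcal F_K}2^{-j(Q)(d-1)}\leq1/K$. Almost surely $M$ is then concentrated on the $\Ha^{d-1}$-negligible set $\bigcap_K\bigcup\mathcal F_K$, and Lemma \ref{L_obstruction} concludes the proof. \qed

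\appendix

\section{Integrals of random densities on segments}\label{A_random}

The argument below, a large deviation bound on an exponentially large net of lines, is due to Peres and Rams \cite{PR} and Shmerkin and Suomala \cite[Section 3]{SS}. In \cite{SS} it is used to build sets of dimension $d-1$ which are not tube null in the sense of \cite{CSV}. We need a version for truncated densities which keeps track of the length of the segment.

\begin{lemma}\label{L_random}
For each $K$, almost surely every weak limit point of the measures $f^K_n\Le^d$ in \eqref{E_truncated} satisfies \eqref{E_tube} with $\omega(\ell)=C\log^{-2}(2/\ell)$, for a finite random constant $C$.
\end{lemma}

\begin{proof}
It suffices to consider closed segments $\sigma\subset[0,1)^d$ of length at most $1$. Let $I_n(\sigma):=\int_\sigma f^K_n\,d\Ha^1$ and $K':=K\sqrt d$. Conditionally on the first $n-1$ generations, $I_n(\sigma)$ is a sum over the cubes of generation $n$ of independent variables with values in $[0,K'n^{-7}]$. Its conditional mean is at most $I_{n-1}(\sigma)$. Since $e^t\leq1+t+t^2$ on $[0,1]$, Markov's inequality for $\exp(n^5I_n(\sigma))$ gives, when $n^2\geq K'$,
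\begin{equation}\label{E_deviation}
\mathbb P\Big(I_n(\sigma)>(1+K'n^{-2})I_{n-1}(\sigma)+n^{-3}\Big)\leq e^{-n^2}.
\end{equation}

Parametrize $\sigma$ by arclength. For each coordinate, the dyadic interval of generation $n$ containing it changes monotonically, at most $2^n$ times, at equally spaced instants. Classify the segments by the following data: for each coordinate, the initial and the final interval; and, up to an error $8^{-n}$, the length of $\sigma$ and the first and last instant of change of each coordinate. There are at most $C^n$ classes. Two segments of the same class lie in the same cube of generation $n$ outside a set of parameters of measure $C4^{-n}$. Hence their values of $I_n$, and those of $I_{n-1}$, differ by at most $CK2^{-n}$.

Apply \eqref{E_deviation} to one segment in each class. By the Borel--Cantelli lemma, almost surely there is $n_0$ such that
\[
I_n(\sigma)\leq(1+K'n^{-2})I_{n-1}(\sigma)+2n^{-3}\qquad\text{for all }n\geq n_0\text{ and all }\sigma.
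\]
If $\sigma$ has length at most $2^{-l}$ with $l\geq n_0$, then $I_l(\sigma)\leq Kl^{-7}$, and iteration gives $I_n(\sigma)\leq Cl^{-2}$ for all $n\geq l$. Longer segments can be cut into at most $2^{n_0}$ such pieces. The statement follows from Lemma \ref{L_tube}\eqref{P_limit}.
\end{proof}

\end{document}
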